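# A Sharp Convexity Threshold for Nested Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested distributionally robust optimization (DRO) reweights the data optimistically within a $\phi$-divergence ball of radius $\epsilon$, and then perturbs them adversarially at transport cost at most $\rho$. The optimistic layer can make the problem non-convex even for convex losses. We show that the transport layer restores convexity, for all losses at once, above a sharp threshold. For the squared Euclidean cost and a positive continuous density on a convex body in $\mathbb R^d$, the threshold as $\epsilon\to0$ is
$$\rho^\star=G_d\,C_P\sqrt{2\epsilon}.$$
Here $C_P$ is the Poincaré constant of the data and $G_d$ depends only on the dimension. Above the threshold, the min-min-max problem equals an ordinary min-max problem over an intersection of Wasserstein balls. Below it, even affinely parametrized losses can give an objective that is not quasi-convex. We prove that $G_1=\sqrt5$ and $(\sqrt6/\pi-o(1))d\le G_d\le\sqrt{d(d+4)}$, and we give a non-asymptotic sufficient condition. With discrete labels, the only non-convexity left above the threshold is the choice of class proportions.

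## 1. Introduction

Huang, Lei & Shi (2026) introduced nested DRO for data that contain both outliers and small feature perturbations. A cleaner chooses a favorable distribution close to the data in $\phi$-divergence, and an adversary then moves that distribution by optimal transport. They derive a dual formulation and train with gradient steps. They describe the problem as non-convex and give no guarantee of global optimality.

The two layers have opposite curvature. Cleaning alone is a minimum of expectations, so it is concave in the loss. Transport alone is a maximum of expectations, so it is convex. This raises a question that concerns neither layer separately: *how much transport makes the composition convex?*

It is not evident that a small radius can suffice. The nested objective is a minimum of infinitely many convex functionals, the loss may be arbitrarily rough in the data variable, and the data may be multimodal. We show that a small radius does suffice, and we find it up to a factor $1+o(1)$.

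### 1.1. Contributions

(i) We prove that nested DRO reduces to single-layer DRO, over an ambiguity set independent of the loss, once $\rho$ exceeds a multiple of $\sqrt\epsilon$ (Theorem 3.1). For losses convex in the parameter, first-order equilibria are then globally optimal (Corollary 3.3).

(ii) We determine the sharp threshold, including its constant (Theorem 3.2). It is the same for the KL, $\chi^2$ and Burg divergences, and for every other normalized smooth divergence.

(iii) We identify $G_d$ as the best constant in a reverse Poincaré inequality. We compute it for $d=1$, bracket it within 2% for $d=2$, and show that it grows linearly in $d$ (Theorem 4.1).

### 1.2. Related Works

**Optimistic Reweighting.** Minimizing over an ambiguity set is studied as distributionally favorable optimization, which is NP-hard in general (Jiang & Xie, 2024). Antil et al. (2026) combine an optimistic relaxation with a risk-averse objective. We know of no earlier result in which a transport layer convexifies an optimistic layer for all losses. Transport inequalities, such as that of Liu (2020) for $\chi^2$, put the nominal distribution in every inner ball once $\rho$ is of order $\epsilon$. Convexity turns out to require the much larger order $\sqrt\epsilon$.

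**Convexity in Optimal Transport.** Hidden convexity of entropy minus a transport cost underlies the theory of moment measures (Cordero-Erausquin & Klartag, 2015; Santambrogio, 2016). There the reference measure is Lebesgue measure and the relative weight of the two terms is fixed. Here the data need not be log-concave, and the weight is a ratio of Lagrange multipliers that depends on the loss.

The closest technical work is that of Delalande & Mérigot (2023), who prove strong convexity of the Kantorovich functional and a reverse Poincaré inequality for differences of convex functions. Lemma A.2(i) below is their argument. Combining Prékopa's theorem with a softened maximum follows Mischler & Trevisan (2024), and working cell by cell follows Letrouit & Mérigot (2024). Letrouit & Manole (2026) prove a different stability inequality for potentials, whose constant can be strictly larger than $C_P$. Our threshold requires two estimates with asymptotically exact constants, Lemmas A.1(ii) and A.2(ii), which these works do not provide.

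## 2. Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$. The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$, and $\mathcal Y$ is finite. The case $|\mathcal Y|=1$ includes regression in which the response is a transported coordinate.

The nominal distribution $P$ has class proportions $\pi_y>0$ and class densities $p_y$ on $\mathcal X$, with
$$\kappa=\max_y\,(\sup p_y/\inf p_y)<\infty .$$
Unmarked expectations are under $P$, and gradients are in $x$. We write
$$\sigma^2(g)=\mathbb E\operatorname{Var}(g\mid y),\qquad \operatorname{osc}g=\max_y\big(\sup_xg(x,y)-\inf_xg(x,y)\big).$$
The Poincaré constant $C_P\in(0,\infty)$ is the least $C$ such that $\sigma^2(g)\le C\,\mathbb E|\nabla g|^2$ for all smooth $g$, or equivalently for all $g\in H^1$.

### 2.1. Optimal Transport

Let $W_c$ be the optimal transport cost for $c(z,z')=|x-x'|^2+\infty\cdot\mathbf 1\{y\ne y'\}$. For $f\in C(\mathcal Z)$ and $\lambda\ge0$, the robust surrogate is
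$$\psi_\lambda(x,y)=\max_{x'\in\mathcal X}\{f(x',y)-\lambda|x-x'|^2\},\qquad f^c:=\psi_1 .$$
For $\rho>0$, strong duality (Blanchet & Murthy, 2019) gives
$$\max_{R:\,W_c(R,Q)\le\rho}\mathbb E_Rf=\min_{\lambda\ge0}\{\lambda\rho+\mathbb E_Q\psi_\lambda\}.\tag{1}$$
If $R$ and $Q$ have the same class proportions, Kantorovich duality (Villani, 2009, Theorem 5.10) gives
$$W_c(R,Q)=\max_{g\in C(\mathcal Z)}\{\mathbb E_Rg-\mathbb E_Qg^c\}.\tag{2}$$

### 2.2. $\phi$-Divergences

The function $\phi$ is convex, lower semicontinuous, infinite on $(-\infty,0)$ and $C^2$ near $1$. We normalize it by $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. For $Q=LP+Q^\perp$ with $Q^\perp$ singular, set
$$D_\phi(Q\|P)=\mathbb E\phi(L)+Q^\perp(\mathcal Z)\lim_{t\to\infty}\phi(t)/t .$$
This functional is weakly lower semicontinuous, so its balls are weakly compact. We write $\phi^*$ for the Fenchel conjugate.

## 3. Convexity of Nested DRO

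### 3.1. The Nested Functional and Its Core

Fix $\rho,\epsilon>0$. Let $\mathcal Q^w$ be the set of distributions $Q$ with class proportions $w$ and $D_\phi(Q\|P)\le\epsilon$. Call $w$ *admissible* if this set is nonempty, and define
$$N^w(f)=\min_{Q\in\mathcal Q^w}\ \max_{R:\,W_c(R,Q)\le\rho}\mathbb E_Rf .$$
The nested DRO problem is $\inf_w\inf_\theta N^w(f_\theta)$. When $|\mathcal Y|=1$, there is no $w$ to choose.

With several classes, the minimization over $w$ must be treated separately. Transport has no effect on a loss that depends only on the label. On such losses $\inf_wN^w$ is concave and not affine, whatever the value of $\rho$.

The *core* consists of the distributions that the adversary can reach whatever the cleaner does:
$$\mathcal K^w=\bigcap_{Q\in\mathcal Q^w}\{R:\ W_c(R,Q)\le\rho\}.$$
Clearly $N^w(f)\ge\mathbb E_Rf$ for $R\in\mathcal K^w$. We say that $N^w$ *collapses* if
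$$N^w(f)=\max_{R\in\mathcal K^w}\mathbb E_Rf\qquad\text{for all }f\in C(\mathcal Z).\tag{3}$$
In that case $\theta\mapsto N^w(f_\theta)$ is convex whenever $f_\theta(z)$ is convex in $\theta$. Only continuity is required in $z$.

### 3.2. Collapse to a Single Layer

**Theorem 3.1** (Non-Asymptotic Collapse)**.** *There is a constant $C_\phi$, depending only on $\phi$, such that $N^w$ collapses for every admissible $w$ whenever*
$$\epsilon\le\min_y\pi_y/C_\phi\qquad\text{and}\qquad\rho\ge C_\phi\,d\,\kappa^{3/2}D^2\sqrt\epsilon .$$

The proof is in Appendix C.

### 3.3. The Sharp Threshold

On the unit torus $\mathbb T^d$, define
$$G_d=\sup\left\{\frac{\int|\nabla v|^2}{(\int v^2)^{1/2}}:\ v\in C^\infty(\mathbb T^d),\ v\not\equiv0,\ \nabla^2v\succeq-I\right\}.\tag{4}$$

**Theorem 3.2** (Sharp Threshold)**.** *Suppose that the densities $p_y$ are continuous, and let $\rho^\star(\epsilon)=G_dC_P\sqrt{2\epsilon}$. For every $\delta\in(0,1)$ there is $\epsilon_0>0$ such that the following hold for all $\epsilon\in(0,\epsilon_0)$.*

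*(i) If $\rho\ge(1+\delta)\rho^\star(\epsilon)$, then $N^w$ collapses for every admissible $w$.*

*(ii) If $0<\rho\le(1-\delta)\rho^\star(\epsilon)$, then there are smooth $f,g$ such that*
$$N^\pi(f)>\max\{N^\pi(f+g),\,N^\pi(f-g)\}.$$

The two parts are proved in Appendices C and D.

**Origin of the Two Constants.** The following is an informal account of the proof. Scale the loss so that the optimal $\lambda$ is $1$. The multiplier of the divergence constraint is then approximately $a=\sigma(f^c)/\sqrt{2\epsilon}$. Perturbing the loss by $g$ adds about $\mathbb E|\nabla g|^2/4$ at second order through transport, and removes about $\sigma^2(g)/(2a)$ through cleaning. Convexity therefore needs $a\ge2C_P$.

A rapidly oscillating loss makes $\sigma(f^c)$, and hence $a$, small. But $f^c$ is semiconvex and must satisfy $\mathbb E|\nabla f^c|^2/4\approx\rho$. This forces $\sigma(f^c)\gtrsim2\rho/G_d$. The worst case thus combines a pattern of wavelength $\sqrt\rho$, which gives $G_d$, with the slowest mode of the data, which gives $C_P$.

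### 3.4. Global Optimality of Equilibria

An *equilibrium* for $f$ and $w$ consists of $\lambda>0$ and a coupling $\Pi$ of two distributions $Q$ and $R$ such that:

- $Q$ minimizes $\mathbb E_Q\psi_\lambda$ over $\mathcal Q^w$;
- for $\Pi$-almost every $(z,z')$, the point $z'$ attains the maximum in $\psi_\lambda(z)$;
- $\mathbb E_\Pi c=\rho$.

The first two conditions say that cleaner and adversary both respond optimally. The third is stationarity in $\lambda$.

**Corollary 3.3.** *Assume the hypotheses of Theorem 3.1 or Theorem 3.2(i). Let $f_\theta(z)$ be convex and differentiable in $\theta$ on a convex set $\Theta$, with $f_\theta$ and $\nabla_\theta f_\theta$ continuous in $z$. If an equilibrium for $f_{\bar\theta}$ satisfies*
$$\langle\mathbb E_R\nabla_\theta f_{\bar\theta},\theta-\bar\theta\rangle\ge0\qquad\text{for all }\theta\in\Theta,$$
*then $\bar\theta$ minimizes $N^w(f_\theta)$ over $\Theta$.*

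The proof is in Appendix C.

## 4. The Dimensional Constant

**Theorem 4.1.** *For every $d\ge1$,*
$$2\left(\frac{\Gamma(1+4/d)}{\Gamma(1+2/d)^2}-1\right)^{-1/2}\le G_d\le\sqrt{d(d+4)}.$$
*The lower bound is asymptotic to $\sqrt6\,d/\pi$. Moreover, $G_1=\sqrt5$ and $3.409<G_2<3.465$.*

The proof is in Appendix E.

**Interpretation.** The lower bounds come from $v=-\frac12\operatorname{dist}^2(\cdot,S)$ for a periodic set $S$. This corresponds to an adversary who moves each sample to the nearest point of $S$. The upper bound is the value this construction would have if all Voronoi cells were equal balls.

## 5. Examples

**Uniform Data.** The uniform distribution on $[0,1]^d$ has $C_P=1/\pi^2$. On the unit interval the threshold is therefore $\rho^\star=\sqrt{10\epsilon}/\pi^2$. On the cube it is of order $d\sqrt\epsilon$.

**A Separated Outlier Cluster.** Let $P$ on $[0,1]$ have mass $m$ on $[0,1/3]$, mass $\alpha$ on $[2/3,1]$, and density at most $\beta$ in between. Testing with a linear ramp gives $C_P\ge m\alpha/(3\beta)$, so $\rho^\star\ge m\alpha\sqrt{10\epsilon}/(3\beta)$. The transport needed for convexity diverges as the outliers separate from the bulk.

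## 6. Conclusion

For fixed class proportions and small $\epsilon$, nested DRO passes from a non-convex problem to ordinary DRO at $\rho=(1+o(1))G_dC_P\sqrt{2\epsilon}$.

This threshold is a worst case over losses, and a particular model may be convex below it. Its sharpness is asymptotic for fixed $P$ and $d$. The results require densities bounded below on $\mathcal X$, so they do not apply directly to an empirical measure. The exact value of $G_d$ for $d\ge2$ remains open.

## References

Antil, H., Bustos, A. J., Carney, S. P., and Venegas, B. Risk-averse optimization under distributional uncertainty with Rockafellian relaxation. arXiv:2604.00226, 2026.

Blanchet, J. and Murthy, K. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.

Cordero-Erausquin, D. and Klartag, B. Moment measures. *J. Funct. Anal.*, 2015.

Delalande, A. and Mérigot, Q. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.

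Huang, J., Lei, J., and Shi, G. Robust learning via nested distributionally robust optimization. *ICML*, 2026.

Jiang, N. and Xie, W. On tractability, complexity, and mixed-integer convex programming representability of distributionally favorable optimization. Preprint, 2024.

Letrouit, C. and Manole, T. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659, 2026.

Letrouit, C. and Mérigot, Q. Gluing methods for quantitative stability of optimal transport maps. Preprint, 2024.

Liu, Y. The Poincaré inequality and quadratic transportation-variance inequalities. *Electron. J. Probab.*, 2020.

Mischler, O. and Trevisan, D. Quantitative stability in optimal transport for general power costs. Preprint, 2024.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

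## A. Two Inequalities for the Robust Surrogate

Let $\psi=f^c$, let $T(z)$ be a Borel selection of maximizers, and put $s(z)=c(z,Tz)$. We use four elementary facts.

**(a)** In each class, $\psi+|x|^2$ is convex and $\psi$ is $2D$-Lipschitz. Also $\operatorname{osc}\psi\le\min\{D^2,\operatorname{osc}f\}$. At almost every $x$ the maximizer is unique, with $T=x+\nabla\psi/2$ and $s=|\nabla\psi|^2/4$.

**(b)** Every maximizer $z'$ for $z$ satisfies $c(z,z')\le\operatorname{osc}\psi$, because $\psi(z')\ge f(z')=\psi(z)+c(z,z')$.

**(c)** The continuous function $\bar f(z')=\min_z\{\psi(z)+c(z,z')\}$ satisfies $\bar f\ge f$, $\bar f^c=\psi$ and $\operatorname{osc}\bar f\le\operatorname{osc}\psi$. Maximizers for $f$ are maximizers for $\bar f$.

**(d)** If $\mathbb Es\to0$ along a sequence of losses, then $\operatorname{osc}\psi\to0$. Indeed, $\sigma(\psi)\to0$ by the Poincaré inequality, and the functions $\psi$ are uniformly Lipschitz.

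**Lemma A.1.** *(i) $\|s\|_{L^2(P)}\le6d\sqrt\kappa\,\sigma(\psi)$.*

*(ii) If the densities are continuous, then for every $r>1$ there is $\omega>0$ such that $\operatorname{osc}\psi\le\omega$ implies $\mathbb Es\le rG_d\,\sigma(\psi)/2$.*

*Proof.* Add a constant to $f$ in each class so that $\mathbb E[\psi\mid y]=0$.

(i) Put $t=1/(d+1)$ and $T_t=(1-t)\,\mathrm{id}+tT$, which maps $\mathcal X$ into itself. Since $T$ is monotone, $|T_tx-T_tx'|\ge(1-t)|x-x'|$. Taking preimages under $T_t$ therefore multiplies volume by at most $(1-t)^{-d}\le e$. Hence $\|\psi\circ T_t\|_{L^2(P)}\le\sqrt{e\kappa}\,\sigma(\psi)$. Moreover,
$$\psi\circ T_t\ge f\circ T-(1-t)^2s\ge\psi+ts .$$
Thus $\|s\|_{L^2(P)}\le(d+1)(1+\sqrt{e\kappa})\sigma(\psi)$, which gives (i).

(ii) Fix $\eta>0$. In each class choose finitely many non-overlapping cubes $B_j\subset\mathcal X$, on each of which the density varies by a factor at most $1+\eta$. Choose smooth cutoffs $0\le\chi_j\le1$ supported in their interiors. This can be done so that $A=\bigcup_j\{\chi_j=1\}$ has $P(A)\ge1-\eta^2$.

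The function $v=\psi/2$ satisfies $\nabla^2v\succeq-I$ as a distribution, $|v|\le\omega$, and $|\nabla v|^2\le\omega$ by (b). For small $\omega$, the product rule gives $\nabla^2(\chi_jv)\succeq-(1+\eta)I$. Extend $\chi_jv$ periodically, rescale and mollify. Then (4) yields
$$\int_{A\cap B_j}s\,dx\le(1+\eta)G_d\,|B_j|^{1/2}\Big(\int_{B_j}v^2dx\Big)^{1/2}.$$
Insert the density and sum over all cubes by Cauchy–Schwarz. This gives $\mathbb E[s\mathbf 1_A]\le(1+\eta)^2G_d\,\sigma(\psi)/2$. By (i), $\mathbb E[s\mathbf 1_{A^c}]\le6\eta d\sqrt\kappa\,\sigma(\psi)$. Now take $\eta$ small. ∎

**Lemma A.2.** *Let $u(t,x)$ be smooth and jointly convex on $\mathbb R\times\mathcal X$, with $\operatorname{osc}(u(0,\cdot)-|\cdot|^2)\le\Omega$. Write $\dot u,\ddot u$ for its $t$-derivatives at $0$. Under any one class density $p$, the following hold.*

*(i) $\operatorname{Var}\dot u\le e\kappa(D^2+\Omega)\,\mathbb E\ddot u$.*

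*(ii) If $p$ is continuous, then for every $r>1$ there is $\omega>0$ such that $\Omega\le\omega$ implies $\operatorname{Var}\dot u\le2rC_P\,\mathbb E\ddot u$.*

*Proof.* Let $B\subset\mathcal X$ be convex, with positive volume and diameter at most $\ell$. Subtract an affine function of $x$ so that $u(0,\cdot)$ oscillates by at most $M=\ell^2+\Omega$ on $B$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $t\mapsto-\log\int_Be^{-u/M}dx$ is convex. Its second derivative at $0$ gives $\operatorname{Var}_\nu\dot u\le M\,\mathbb E_\nu\ddot u$, where $\nu\propto e^{-u(0,\cdot)/M}\mathbf 1_B$. The density of $\nu$ varies by a factor at most $e$ on $B$, so
$$\min_{m\in\mathbb R}\int_B(\dot u-m)^2dx\le e(\ell^2+\Omega)\int_B\ddot u\,dx.\tag{5}$$
Taking $B=\mathcal X$ proves (i).

Suppose that (ii) fails. After rescaling $t$ and subtracting affine functions of $t$, we obtain $u_n$ with $\Omega_n\to0$ and
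$$\mathbb E\dot u_n=0,\qquad\operatorname{Var}\dot u_n=1,\qquad\mathbb E\ddot u_n\le\frac1{2rC_P},\qquad u_n(0,\cdot)\to|\cdot|^2\ \text{uniformly}.$$
Cut $\mathcal X$ by a grid into convex cells of diameter at most $\ell$. By (5), $\dot u_n$ lies within $O(\sqrt{\ell^2+\Omega_n})$ in $L^2$ of the finite-dimensional space of cellwise constant functions. Since $\ell$ is arbitrary, $(\dot u_n)$ is precompact in $L^2$. Pass to a subsequence with limit $g$, so that $\operatorname{Var}g=1$.

Let $\xi$ be a smooth vector field with compact support in the interior of $\mathcal X$. Joint convexity gives
$$\ddot u_n+2\xi\cdot\nabla\dot u_n+\xi^\top\nabla^2u_n\,\xi\ge0 .$$
Multiply by a smooth function $q$ with $0<q\le p$, integrate by parts, and let $n\to\infty$:
$$\int\big(2g\operatorname{div}(q\xi)-2q|\xi|^2\big)dx\le\frac1{2rC_P}.$$
Taking the supremum over $\xi$ shows that $g\in H^1$ and $\int q|\nabla g|^2\le1/(rC_P)$. Letting $q\to p$ uniformly gives $\operatorname{Var}g\le1/r<1$, a contradiction. ∎

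## B. The Penalized Cleaning Problem

We have $\phi(t)\ge k\min\{(t-1)^2,|t-1|\}$ for some $k>0$. Hence there is $K=K(\phi)$ such that $D_\phi(Q\|P)\le\epsilon$ implies $\sup_A|Q(A)-P(A)|\le K\sqrt\epsilon$.

Suppose that a coupling $\Pi$ has such a first marginal and is concentrated on maximizers for $\psi=f^c$. The smallest and largest costs of a maximizer lie in $[0,\operatorname{osc}\psi]$, and both equal $s$ almost everywhere. Therefore
$$|\mathbb E_\Pi c-\mathbb Es|\le K\sqrt\epsilon\,\operatorname{osc}\psi.\tag{6}$$

Fix $r\in(1,2]$. Choose $b=b(\phi,r)>0$ so that $\phi^*$ is $C^2$ near $[-2b,2b]$, with $(\phi^*)'$ and $(\phi^*)''$ in $[1/r,r]$ there. By Jensen's inequality, an admissible $w$ satisfies
$$\epsilon_w:=\sum_y\pi_y\phi(w_y/\pi_y)\le\epsilon .$$
If $\epsilon/\min_y\pi_y$ is below a constant depending on $\phi$ and $r$, it follows that $w_y/\pi_y=(\phi^*)'(\zeta_y)$ with $|\zeta_y|\le b$. We assume this from now on.

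For $a>0$ and bounded Borel $\psi$, define
$$\mathcal G_a(\psi)=\inf\{\mathbb E_Q\psi+aD_\phi(Q\|P):\ Q\text{ has class proportions }w\}.$$
This functional is monotone and $1$-Lipschitz in the supremum norm.

**Lemma B.1.** *Suppose that $\operatorname{osc}\psi<ab$.*

*(i) The infimum has a unique minimizer, of the form $L_aP$.*

*(ii) Along a path through $\psi$ that is $C^2$ in the supremum norm and has $\ddot\psi\ge0$,*
$$\frac d{dt}\mathcal G_a=\mathbb E[L_a\dot\psi],\qquad\frac{d^2}{dt^2}\mathcal G_a\ge\frac1r\mathbb E\ddot\psi-\frac ra\sigma^2(\dot\psi).$$

*(iii) $D_\phi(L_aP\|P)$ is continuous in $a$, tends to $\epsilon_w$ as $a\to\infty$, and is at least $\sigma^2(\psi)/(2r^3a^2)$.*

*Proof.* Set $S=(\mu_y-\psi)/a$ and $L_a=(\phi^*)'(S)$. Let $\mu_y-a\zeta_y$ run from $\inf\psi(\cdot,y)$ to $\sup\psi(\cdot,y)$. Throughout, $|S|<2b$, and for one value of $\mu_y$ we have $\mathbb E[L_a\mid y]=w_y/\pi_y$. For any $Q$ with proportions $w$, the Fenchel–Young inequality gives
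$$\mathbb E_Q\psi+aD_\phi(Q\|P)\ge\sum_yw_y\mu_y-a\,\mathbb E\phi^*(S).$$
Equality holds exactly when $Q=L_aP$. A singular part is excluded because $S<2b\le\lim\phi(t)/t$. This proves (i).

By the implicit function theorem, $\dot\mu_y$ is the mean of $\dot\psi$ in class $y$ with weight $(\phi^*)''(S)$. Differentiation gives the first formula in (ii), and then
$$\frac{d^2}{dt^2}\mathcal G_a=\mathbb E[L_a\ddot\psi]-\frac1a\mathbb E\big[(\phi^*)''(S)(\dot\psi-\dot\mu_y)^2\big].$$
Replacing $\dot\mu_y$ by $\mathbb E[\dot\psi\mid y]$ can only increase the last expectation. This proves (ii).

For (iii), continuity follows from the implicit function theorem, and $L_a\to w_y/\pi_y$ uniformly as $a\to\infty$. On $(\phi^*)'([-2b,2b])$ we have $\phi''\ge1/r$, so $D_\phi(L_aP\|P)\ge\epsilon_w+\sigma^2(L_a)/(2r)$. Finally, $(\phi^*)''\ge1/r$ gives $\sigma(L_a)\ge\sigma(\psi)/(ra)$. ∎

## C. Proofs of Theorem 3.1, Theorem 3.2(i) and Corollary 3.3

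Steps 1–3 show that *every equilibrium has $R\in\mathcal K^w$*. Divide $f$ by $\lambda$, so that $\lambda=1$, and write $\psi=f^c$. If $\epsilon_w=\epsilon$, then Lemma B.1(i), applied to the zero function, shows that $\mathcal Q^w$ is a singleton, and the claim is immediate. Assume therefore that $\epsilon_w<\epsilon$.

Fix $Q'\in\mathcal Q^w$. By (2) and (c), there is a continuous $g$ with
$$W_c(R,Q')=\mathbb E_Rg-\mathbb E_{Q'}g^c,\qquad\operatorname{osc}g\le\operatorname{osc}g^c\le D^2.$$
We must show that $W_c(R,Q')\le\rho$.

**Step 1: A Sufficient Condition.** Suppose that $\operatorname{osc}\psi$ and $\operatorname{osc}g^c$ are less than $\Omega$, and that Lemma A.2 gives $\operatorname{Var}\dot u\le\Lambda\,\mathbb E\ddot u$ for this $\Omega$. Suppose also that
$$a_1:=\frac{\sigma(\psi)}{\sqrt{2r^3\epsilon}}\ \ge\ \max\{\Omega/b,\ r^2\Lambda\}.\tag{7}$$

By Lemma B.1(iii), some $a\ge a_1$ satisfies $D_\phi(L_aP\|P)=\epsilon$. The equilibrium measure $Q$ has no larger divergence and no larger mean of $\psi$ than $L_aP$. Hence $Q=L_aP$ by uniqueness. In particular $Q$ has a density, so $R=T_\#Q$, and
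$$\mathcal G_a(\psi)=\mathbb E_R\bar f-\rho+a\epsilon.\tag{8}$$

Put $f_t=(1-t)\bar f+tg$, so that $\operatorname{osc}f_t^c<\Omega$ for $t\in[0,1]$. For $\tau>0$, define
$$\psi^\tau_t(x,y)=\tau\log\int_{\mathcal X}\exp\frac{f_t(x',y)-|x-x'|^2}{\tau}\,dx'.$$
The function $\psi_t^\tau+|x|^2$ is smooth and jointly convex in $(t,x)$, since it is a log-integral of exponentials of affine functions. As $\tau\to0$, $\psi_t^\tau\to f_t^c$ uniformly on $[0,1]\times\mathcal Z$. For small $\tau$, Lemmas A.2 and B.1(ii) give
$$\frac{d^2}{dt^2}\mathcal G_a(\psi_t^\tau)\ge\Big(\frac1r-\frac{r\Lambda}a\Big)\mathbb E\ddot\psi^\tau_t\ge0 .$$
Hence $t\mapsto\mathcal G_a(f_t^c)$ is convex on $[0,1]$.

Also $f_t^c\ge\psi+t\,(g-\bar f)\circ T$, with equality at $t=0$. By monotonicity and Lemma B.1(ii), the right derivative of $\mathcal G_a(f^c_t)$ at $0$ is at least $\mathbb E_R(g-\bar f)$. Convexity and (8) now give
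$$\mathbb E_{Q'}g^c+a\epsilon\ \ge\ \mathcal G_a(g^c)\ \ge\ \mathcal G_a(\psi)+\mathbb E_R(g-\bar f)\ =\ \mathbb E_Rg-\rho+a\epsilon .$$
This says that $W_c(R,Q')\le\rho$.

**Step 2: The Setting of Theorem 3.1.** Take $r=2$, $\Omega=2D^2$ and $\Lambda=3e\kappa D^2$. If $C_\phi\ge2K$, then (6) gives $\mathbb Es\ge\rho/2$. Lemma A.1(i) gives $\sigma(\psi)\ge\rho/(12d\sqrt\kappa)$, so $a_1\ge C_\phi\kappa D^2/48$. Thus (7) holds when $C_\phi$ is large enough in terms of $\phi$.

**Step 3: The Setting of Theorem 3.2(i).** Take $r=(1+\delta)^{1/6}$ and $\Lambda=2rC_P$. Choose $\Omega>0$ so small that Lemmas A.1(ii) and A.2(ii) apply, and
$$\Omega\le2bC_P,\qquad K\Omega\le(1-r^{-1/2})\sqrt2\,G_dC_P .$$
By Step 2 we may assume that $\rho\le C_\phi d\kappa^{3/2}D^2\sqrt\epsilon$. Since $\mathbb E_Rg-\mathbb E_Qg^c\le\rho$,
$$W_c(R,Q')\le\rho+(\mathbb E_Q-\mathbb E_{Q'})g^c\le\rho+2KD^2\sqrt\epsilon=O(\sqrt\epsilon).$$
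Apply (6) to $\Pi$. Apply it also to an optimal coupling of $Q'$ and $R$, which is concentrated on maximizers for $g^c$. By (d), both $\operatorname{osc}\psi$ and $\operatorname{osc}g^c$ are less than $\Omega$ for $\epsilon<\epsilon_0$. Here $\epsilon_0$ does not depend on $f$, $\rho$, $w$, $Q'$ or the equilibrium.

Now (6) improves to $\mathbb Es\ge\rho/\sqrt r$. Lemma A.1(ii) gives $\sigma(\psi)\ge2\rho/(r^{3/2}G_d)$. Therefore
$$a_1\ge\frac{2\rho}{r^3G_d\sqrt{2\epsilon}}\ge2r^3C_P,$$
and (7) holds.

**Step 4: Collapse.** Suppose first that $f$ has a unique maximizer $z_y$ in each class. By (1) and compactness, $N^w(f)=\lambda\rho+\mathbb E_Q\psi_\lambda$ for some minimizing pair $(\lambda,Q)$.

If $\lambda>0$, take a maximizer $R$ in (1) and an optimal coupling $\Pi$ of $Q$ and $R$. Equality must hold throughout
$$\mathbb E_Rf\le\mathbb E_Q\psi_\lambda+\lambda\,\mathbb E_\Pi c\le\mathbb E_Q\psi_\lambda+\lambda\rho .$$
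So this is an equilibrium, and $R\in\mathcal K^w$.

If $\lambda=0$, then $N^w(f)=\sum_yw_yf(z_y)$. Among distributions with proportions $w$, only $R=\sum_yw_y\delta_{z_y}$ reaches this value. Hence $R$ lies in every inner ball, and again $R\in\mathcal K^w$.

In both cases (3) holds. Such $f$ are dense in $C(\mathcal Z)$, the core is compact, and both sides of (3) are $1$-Lipschitz in $f$. Thus (3) holds for all $f$.

**Step 5: Global Optimality.** In Corollary 3.3, $R\in\mathcal K^w$ by Steps 1–3. For every $\theta\in\Theta$, convexity and (1) give
$$N^w(f_\theta)\ge\mathbb E_Rf_\theta\ge\mathbb E_Rf_{\bar\theta}=\lambda\rho+\mathbb E_Q\psi_\lambda\ge N^w(f_{\bar\theta}).\qquad∎$$

## D. Proof of Theorem 3.2(ii)

It suffices to prove the conclusion eventually along any sequence with $\epsilon\to0$ and $0<\rho\le(1-\delta)\rho^\star(\epsilon)$. We use periodic averaging: if $m$ is continuous and periodic and $q$ is integrable, then $\int m(x/h)q(x)\,dx\to\int_{\mathbb T^d}m\int q$ as $h\to0$.

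**Step 1: The Cleaning Expansion.** Uniformly over uniformly bounded $g$ with $\sigma(g)$ bounded away from zero,
$$\min_{Q\in\mathcal Q^\pi}\mathbb E_Qg=\mathbb Eg-\sqrt{2\epsilon}\,\sigma(g)+o(\sqrt\epsilon).\tag{9}$$
This is the familiar variance expansion, and we include the argument. Fix $r\in(1,2]$. For small $\epsilon$, the density $1-\sqrt{2\epsilon}\,(g-\mathbb E[g\mid y])/(r\sigma(g))$ is feasible, which gives an upper bound.

For the lower bound, take $a=\sigma(g)/\sqrt{2\epsilon}$. The minimum is at least $\mathcal G_a(g)-a\epsilon$. Lemma B.1(ii) along the path $tg$ gives $\mathcal G_a(g)\ge\mathbb Eg-r\sigma^2(g)/(2a)$. Letting $r\downarrow1$ proves (9).

**Step 2: The Loss.** Choose a smooth periodic $v$ of mean zero with $I+\nabla^2v\succ0$, and a smooth $\gamma$ on $\mathcal Z$ with $\sigma(\gamma)=1$. Write
$$\rho_1=\int|\nabla v|^2,\qquad\sigma_1^2=\int v^2,\qquad J=\mathbb E|\nabla\gamma|^2.$$
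By the definitions of $G_d$ and $C_P$, we can arrange that
$$\frac{\rho_1}{\sigma_1J}>(1-\delta)G_dC_P.\tag{10}$$
The strict inequality $I+\nabla^2v\succ0$ is obtained by shrinking a near-extremizer slightly.

Let $U=|x|^2/2+v$ and $F(x')=|x'|^2-2U^*(x')$. Then $F$ is smooth and periodic. At $x'=x+\nabla v(x)$,
$$2I-\nabla^2F(x')=2\,(I+\nabla^2v(x))^{-1}.\tag{11}$$
Put $m_\lambda(x)=\max_{x'\in\mathbb R^d}\{F(x')-\lambda|x-x'|^2\}$. Then $m_1=2v$, with maximizer $x+\nabla v(x)$. The convex function $H(\lambda)=\lambda\rho_1+\int m_\lambda$ is smooth near $1$, with
$$H'(1)=0,\qquad H''(1)=2\int\nabla v^\top(I+\nabla^2v)\nabla v>0.$$
So $1$ is its unique minimizer. Set $h=\sqrt{\rho/\rho_1}\to0$ and $f(x,y)=h^2F(x/h)$.

**Step 3: The Optimal Multiplier.** Let $\lambda_h$ be optimal for $N^\pi(f)$. Comparison with $\lambda=0$ gives $\lambda_h\le\operatorname{osc}F/\rho_1$.

By periodicity, the maximum in $m_\lambda(x)$ is attained within distance $\sqrt d$ of $x$. Thus $m_\lambda$ is Lipschitz in $\lambda$, and $\psi_\lambda(x,y)=h^2m_\lambda(x/h)$ outside a boundary layer of width $h\sqrt d$. Everywhere, $\psi_\lambda=O(h^2)$. Periodic averaging and the total variation bound of Appendix B give
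$$h^{-2}\Big(\lambda\rho+\min_{Q\in\mathcal Q^\pi}\mathbb E_Q\psi_\lambda\Big)\to H(\lambda)$$
uniformly for bounded $\lambda$. Hence $\lambda_h\to1$.

**Step 4: The Perturbation.** Fix $\tau>0$. For $|t|\le\tau h^2$, let $\Psi_t$ be the surrogate of $f+t\gamma$ at $\lambda_h$. By (11), the function being maximized is uniformly strongly concave. Its maximizer $x_t'\in\mathcal X$ is therefore unique and uniformly Lipschitz in $t$. Also $|x_t'-x|=O(h)$, because $\operatorname{osc}(f+t\gamma)=O(h^2)$.

Since $\dot\Psi_t=\gamma(x'_t,y)$, we get $\ddot\Psi_t=O(1)$ and $\Psi_t=\Psi_0+t\gamma+O(h^3)$. Periodic averaging gives
$$h^{-2}\sigma(\Psi_0)\to2\sigma_1,\qquad h^{-2}\sigma(\Psi_{\pm\tau h^2})\to\sqrt{4\sigma_1^2+\tau^2}.\tag{12}$$

Outside a boundary layer of width $O(h)$, the maximizer is interior. There its first-order condition gives $x_t'/h=x/h+\nabla v(x/h)+o(1)$ uniformly. Implicit differentiation and (11) then give
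$$\ddot\Psi_t=\tfrac12\nabla\gamma^\top\big(I+\nabla^2v(x/h)\big)\nabla\gamma+o(1).$$
The matrix $\nabla^2v$ has mean zero and the layer has mass $O(h)$. Hence
$$\tfrac12\mathbb E(\Psi_{\tau h^2}+\Psi_{-\tau h^2})-\mathbb E\Psi_0=\tau^2h^4\,(J/4+o(1)).\tag{13}$$

**Step 5: Failure of Convexity.** Put $g=\tau h^2\gamma$ and
$$\Delta=\tfrac12N^\pi(f+g)+\tfrac12N^\pi(f-g)-N^\pi(f).$$
The multiplier $\lambda_h$ is optimal for $f$ and feasible for $f\pm g$. Apply (9) to $\Psi_t/h^2$, and use (12), (13) and $h^2/\sqrt{2\epsilon}\le(1-\delta)G_dC_P/\rho_1$. This gives
$$\limsup\frac{\Delta}{\tau^2h^2\sqrt{2\epsilon}}\le\frac{(1-\delta)G_dC_PJ}{4\rho_1}-\frac{\sqrt{4\sigma_1^2+\tau^2}-2\sigma_1}{\tau^2}.$$
The last fraction tends to $1/(4\sigma_1)$ as $\tau\to0$. By (10), the right side is negative for a small fixed $\tau$, so $\Delta<0$ eventually. Finally, add a constant to $g$ so that $N^\pi(f+g)=N^\pi(f-g)$. This leaves $\Delta$ unchanged. ∎

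## E. Proof of Theorem 4.1

**Upper Bound.** Let $v$ be admissible in (4). Put
$$n=\frac{|\nabla v|^2}2,\qquad k=\frac d{d+2},\qquad\beta=\frac{4d}{(d+4)(d+2)^2},\qquad n_0=\frac1k\int n .$$
For a $C^1$ function $A(v,n)$ of two real variables, define
$$\mathcal LA=A-\frac{2n}d(A_v-A_n).$$
If $A\ge0$ and $A_n\ge0$, then $\nabla^2v\succeq-I$ gives
$$\operatorname{div}(A\nabla v)=A\,\Delta v+2nA_v+A_n\nabla v^\top\nabla^2v\,\nabla v\ge-d\,\mathcal LA .$$
Integrating over the torus yields $\int\mathcal LA\ge0$.

Consider $\Phi(v,n)=(v+(1-k)n)^2+\beta(n-n_0)^2$. Using $2k/d=1-k$ and $\beta(1+4/d)=(1-k)^2$, expansion gives
$$\mathcal L\Phi=v^2+\beta n_0^2-\frac{2\beta}k\,n_0n .$$
The function $\Phi$ is not monotone in $n$, so we use $A(v,n)=\min_{n'\ge n}\Phi(v,n')$ instead. Write $\Phi=\Phi(v,\hat n)+C(n-\hat n)^2$, where $C>0$ and $\hat n$ is affine in $v$. Then
$$A=\Phi(v,\hat n)+C(n-\hat n)_+^2$$
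is $C^1$, nonnegative and nondecreasing in $n$.

We claim that $\mathcal LA\le\mathcal L\Phi$ for $n\ge0$. For $n\ge\hat n$ the two agree. On $0\le n\le\hat n$, both are affine in $n$ and they agree at $\hat n$. At $n=0$ the claim is just $A\le\Phi$. This proves the claim. Consequently
$$0\le\int\mathcal L\Phi=\int v^2-\beta n_0^2=\int v^2-\frac{\big(\int|\nabla v|^2\big)^2}{d(d+4)} .$$

**Lower Bounds.** For a finite set $S\subset\mathbb T^d$, let $X=\operatorname{dist}^2(x,S)$ with $x$ uniform. The function $v=-(X-\int X)/2$ has $\nabla^2v\succeq-I$ as a distribution and $|\nabla v|^2=X$ almost everywhere. Mollification gives
$$2\,\mathbb E_xX\le G_d\sqrt{\operatorname{Var}_xX}.\tag{14}$$

Let $S$ consist of $m$ independent uniform points, and average (14) over $S$. By Jensen's inequality and the law of total variance, (14) also holds with moments taken jointly over $x$ and $S$.

With $\omega_d$ the volume of the unit ball, $\Pr(X>t)=(1-\omega_dt^{d/2})^m$ for $t\le1/4$. Hence $(m\omega_d)^{2/d}X$ converges, together with its moments, to $E^{2/d}$ for a standard exponential variable $E$. This gives the stated lower bound. Its asymptotics follow from
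$$\log\frac{\Gamma(1+2t)}{\Gamma(1+t)^2}=\frac{\pi^2t^2}6+O(t^3).$$

For $d=1$, take $S$ to be a single point. Up to scale, $X$ has mean $1/3$ and variance $4/45$. Thus $G_1\ge\sqrt5$, which matches the upper bound.

For $d=2$, approximate the hexagonal lattice by rational lattices, rescaled to contain $\mathbb Z^2$. On a regular hexagon of inradius $1$, the function $|x|^2$ has mean $5/9$ and variance $43/405$. Thus $G_2\ge10\sqrt{5/43}>3.409$, while $G_2\le\sqrt{12}<3.465$. ∎
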